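# Chamfer Nearest Neighbor Search without the Doubling Dimension, under Bounded Asymmetry and Congestion

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-vector retrieval compares a query and a document, each a set of vectors, by the Chamfer distance. Gollapudi et al. (2025) showed that graph-based search can handle this non-metric distance, but their query time is exponential in the doubling dimension of the document collection.

We remove the doubling dimension. Our only assumption concerns the query and its nearest document: the vectors of each can be assigned to those of the other, at most $k$ to one, at a cost of at most $\beta$ times their Chamfer distance. For $n$ arbitrary documents of at most $m$ Euclidean vectors, in any dimension, and for fixed $k,\beta,\epsilon$, we prove the following.

- Approximation $(1+\epsilon)k^2$ is possible with query time logarithmic in $n$ and space $n^{\mathrm{polylog}\,m}$. For decision trees and integer $k\ge2$, the factor $k^2$ is a sharp threshold: below it, a tree needs size $2^{\Omega(m)}$ or nearly linear query cost, once $m\gg\log n$.
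- In space $n^{1+\delta}$, approximation $1+\epsilon$ is possible in time $n^{1-1/\mathrm{polylog}\,m}$. For $m\ge\log n$, approximation $\mathrm{polylog}\,m$ is possible in time $n^\delta$.

The upper bounds omit factors polynomial in $m$, the dimension and the precision.

## 1. Introduction

Late-interaction models such as ColBERT (Khattab & Zaharia, 2020) represent a text by many vectors. Retrieval then asks for the document $p$ in a dataset $P$ that minimizes the Chamfer distance $D(q,p)$. This is the total distance from the vectors of the query $q$ to their nearest vectors in $p$.

For single Euclidean vectors, approximate search is possible in sublinear time on every dataset, whatever its intrinsic dimension. No such theorem can be expected for the Chamfer distance. Since $D(q,p)=0$ exactly when every vector of $q$ occurs in $p$, any finite approximation solves the subset query problem. That problem is hard for decision trees (Pătraşcu, 2011) and under the Strong Exponential Time Hypothesis, SETH (see Abboud et al., 2017). Existing methods respond in three ways:

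- **Pruning and re-ranking.** PLAID (Santhanam et al., 2022), DESSERT (Engels et al., 2023) and MV-IVF (Gowda et al., 2026) are fast in practice. They do not guarantee a multiplicative approximation in sublinear time.
- **Single-vector encodings.** MUVERA (Dhulipala et al., 2024) approximates Chamfer similarity additively by an inner product. It leaves open the cost of the resulting search, and such encodings need large dimension (Jayaram, 2026; Jayaram et al., 2026).
- **Reachable graphs.** Gollapudi et al. (2025), extending Indyk & Xu (2023), identify two parameters that tame the problem. One is the asymmetry $\beta=D(a,q)/D(q,a)$ at the nearest neighbor $a$. The other is a constant $k$ in a relaxed triangle inequality. They report that both are usually small on retrieval benchmarks. Their query time, however, is exponential in the doubling dimension of $P$. This can be $\Theta(\log n)$ even when the individual vectors lie on a line.

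This leaves a basic question:

*If asymmetry and the failure of the triangle inequality are bounded, is Chamfer search sublinear on datasets of arbitrary intrinsic dimension, and with what approximation?*

**Our Results:** The answer is yes when $k$ bounds the *congestion* between the query and its nearest neighbor, meaning the number of vectors on one side served by a single vector on the other (Definition 2.3). Congestion is the quantity that Gollapudi et al. bound in order to prove their triangle inequality. We assume nothing about the other documents. For constant $k$, $\beta$ and $\epsilon$, and up to the factors omitted in the abstract, we obtain:

1. **A threshold at $k^2$.** We find a $(1+\epsilon)k^2$-approximate neighbor in time logarithmic in $n$, using space $n^{\mathrm{polylog}\,m}$ (Theorem 3.3). The approximation does not depend on $\beta$. For integer $k\ge 2$ and $m\gg\log n$, a decision tree with any smaller constant factor than $k^2$ and query cost $n^{1-\delta}$ has size $2^{\Omega(m)}$ (Theorem 3.6). For such $k$ and $m\ge\log^2n$, every constant factor requires size $n^{(\log m)^{\Omega(1)}}$ at that cost (Theorem 3.7).

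2. **Near-linear space.** With space $n^{1+\delta}$, we obtain approximation $1+\epsilon$ in time $n^{1-1/\mathrm{polylog}\,m}$. For $m\ge\log n$, we also obtain approximation $\mathrm{polylog}\,m$ in time $n^\delta$ (Theorem 3.4). Under SETH and with polynomial preprocessing, the first exponent cannot be replaced by a constant below 1, already for $k=2$.

To our knowledge, these are the first sublinear-time guarantees with constant or polylogarithmic approximation for Chamfer search that allow sets much larger than $\log n$ and do not restrict the dimension. Bounded congestion is not implied by a relaxed triangle inequality that is checked only on the dataset. We show that this weaker condition cannot suffice for decision trees (Proposition 3.8).

We build on several known ideas:

- **Random grids and sampling.** Counting points in nested grids is the standard embedding of the Earth Mover's Distance, EMD (Charikar, 2002; Indyk & Thaper, 2003). Importance sampling was used for the Chamfer distance by Bakshi et al. (2023). For $k=1$ and sets of equal size, a polylogarithmic approximation already follows from EMD search (Jayaram et al., 2024). For $k\geq 2$, a query can be arbitrarily far from its match in EMD.
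- **Search in $\ell_\infty$.** Splitting at coordinate medians is inspired by Indyk (2001). Theorem 3.4(ii) calls his data structure, after a random rescaling of the kind used by Andoni et al. (2017). The doubly exponential distribution in Theorem 3.7 adapts that of Andoni et al. (2008); see also Kapralov & Panigrahy (2012).
- **Communication and expansion.** Tabulating short messages from the query goes back to Kushilevitz et al. (2000), and Andoni et al. (2025) extend this to protocols that depend on the dataset. Our lower bounds follow the expansion method of Panigrahy et al. (2010).

## 2. Preliminaries

We call the individual vectors *tokens*. They come from a fixed set $X\subset\mathbb R^d$, scaled so that distinct tokens are at Euclidean distance between $1$ and $\Delta$. Documents and queries are nonempty multisets of at most $m$ tokens, where $m\ge16$. The dataset $P$ has $n\ge2$ documents.

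We write $\log$ for $\log_2$ and $(\cdot)_+$ for the coordinatewise positive part. Algorithms run on a randomized real RAM and must succeed with probability at least $2/3$ on each fixed query.

**Definition 2.1** (Chamfer distance). $D(A,B)=\sum_{x\in A}\min_{y\in B}\|x-y\|$.

**Definition 2.2** (Capacitated Chamfer distance). For $k\ge1$, a *$k$-assignment* from $A$ to $B$ is a matrix $\pi\in\mathbb R_{\ge0}^{A\times B}$ with row sums at most $1$ and column sums at most $k$. We set
$$D_k(A,B)=\min_\pi\ \sum_{x,y}\pi_{xy}\|x-y\|+\Delta\Big(|A|-\sum_{x,y}\pi_{xy}\Big).$$

Thus each token of $B$ serves at most $k$ tokens of $A$, and an unserved token pays the largest possible distance. We have $D\le D_k$, with equality for $k\ge m$, so we assume $k\le m$.

**Definition 2.3** (Matches and regular queries). Fix $k,\beta\ge1$. A document $a$ is an *$r$-match* of $q$ if
$$D(q,a)\le r,\qquad D_k(q,a)\le\beta r,\qquad D_k(a,q)\le\beta r.$$
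A query $q$ is *$(k,\beta)$-regular* if some nearest neighbor $a$ is a $D(q,a)$-match of $q$.

The next lemma relates this definition to the parameters of Gollapudi et al.

**Lemma 2.4.** *Let $a$ be a nearest neighbor of $q$. Each of the following implies that $q$ is $(k,\beta)$-regular.*

1. *$D(a,q)\le\beta D(q,a)$, and there are nearest-token maps $q\to a$ and $a\to q$ that are at most $k$-to-one.*
2. *$D(a,q)\le\beta D(q,a)$, and for every finite set $v$ in every metric space containing $X$,*
$$D(q,v)\le D(q,a)+kD(a,v),\qquad D(a,v)\le D(a,q)+kD(q,v).\tag{1}$$
3. *$D(q,a)\ge m\Delta/\beta$. Here any $k\geq 1$ works.*

*Proof.* In case 1 the maps are $k$-assignments. In case 3 take $\pi=0$.

For case 2, let $(A,B)$ be $(q,a)$ or $(a,q)$. Consider the linear program of Definition 2.2 with all row sums equal to 1. Its dual maximizes $\sum_x\alpha_x-k\sum_y\lambda_y$ subject to $\lambda\ge0$ and $\alpha_x\le\|x-y\|+\lambda_y$.

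Given a dual solution, attach a pendant point at distance $\lambda_y$ to each $y\in B$, and let $v$ be the set of these points. Then $\alpha_x\le\mathrm{dist}(x,v)$ and $\mathrm{dist}(y,v)\le\lambda_y$. The dual objective is therefore at most $D(A,v)-kD(B,v)\le D(A,B)$. The dual is feasible and bounded, so strong duality gives $D_k(A,B)\le D(A,B)$. □

We work at a fixed radius. In **$(c,r)$-search**, the query is promised to have an $r$-match in $P$, and we must return some $p\in P$ with $D(q,p)\le cr$. A document is *far* if $D(q,p)>cr$.

To find nearest neighbors, build one structure for each radius $(1+\epsilon)^i/(2c)$, $i\ge0$, until the radius exceeds $m\Delta$, and return the best answer. Every nonzero distance is at least 1, so this gives a $(1+\epsilon)c$-approximate nearest neighbor for every regular query. Space and time grow by a factor $O(\epsilon^{-1}\log(cm\Delta))$.

**DiskANN Review.** The analysis of Gollapudi et al. uses the inequalities (1) for $v\in P$. For $\alpha>k^2$, their Theorem 3.6 gives approximation $\frac{\alpha+\beta k}{\alpha-k^2}+\epsilon$ by greedy search on an $\alpha$-reachable graph. The query time contains the factor $(4\alpha)^{\dim P}$, where $\dim P$ is the doubling dimension of $P$ under $D$.

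## 3. Main Theoretical Results

Our first step writes the Chamfer distance as an inner product. The query side is a vector of weighted token counts, and the document side is bounded. Moreover, the counts of a query and of its match agree up to the factor $k$, apart from a small $\ell_1$ error.

**Lemma 3.1** (Linearization). *Let $r>0$, $c\ge1$ and $\epsilon,\eta\in(0,1/10]$. There are integers $h=O(\log(cm/\epsilon))$ and $d'=O(\epsilon^{-2}\log(m/\eta))$, a set $J$ with $\log|J|=O(d'\log\frac{cm}{\epsilon\eta})$, and a random pair of maps $u,g$ from multisets to $\mathbb R^J_{\ge0}$, with the following properties.*

*(a) The vector $u(p)$ has at most $m(h+1)$ nonzero entries. All entries of $g(p)$ are at most $4/\epsilon$. The supports of $u(p)$ and $g(p)$ are disjoint. Both $u(p)$ and any one entry of $g(p)$ can be computed in time $\mathrm{poly}(m,d,d',h)$.*

*(b) For each $q,p$, with probability at least $1-\eta$,*
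$$(1-2\epsilon)\min\{D(q,p),2cr\}-\epsilon r\ \le\ \langle u(q),g(p)\rangle\ \le\ (1+\epsilon)D(q,p).$$

*(c) If $a$ is an $r$-match of $q$, then with probability at least $1-\eta$,*
$$\|(u(q)-ku(a))_+\|_1+\|(u(a)-ku(q))_+\|_1\ \le\ R:=2(h+1)d'\beta r/\eta.$$

Now let $M$ be the coordinatewise median of the documents' vectors $u(p)$, and compare $u(q)$ with the box $[M/k,\,kM]$.

If $u(q)$ lies well outside the box, one sampled coordinate discards half of the documents and probably keeps the match. Otherwise, a small sample describes the part of $u(q)$ outside the box. The part inside is already known up to a factor $k^2$. Either way, a short message from the query makes progress.

**Lemma 3.2** (Median filter). *Let $\epsilon\le1/10$, and let $\mu$ be a probability distribution on $P'\subseteq P$. One can draw a family of at most $B$ subsets of $P'$, from which a query $q$ randomly selects pairwise disjoint members. Their union $S$ satisfies*
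$$\mathbb E\,\mu(\{p\in S:\ p\text{ is far}\})\le0.53,\qquad \Pr[a\in S]\ge0.96\ \text{ for each $r$-match }a\in P'.$$
*This holds in each of two settings:*

*(i) $c=(1+12\epsilon)k^2$ and $\log B=\beta^2\,\mathrm{poly}(\epsilon^{-1}\log m)$. The query selects exactly one set, in time $\mathrm{poly}(m,d,\beta/\epsilon)$.*

*(ii) $c=1+12\epsilon$ and $\log B=\mathrm{poly}(k\beta\epsilon^{-1}\log m)$. The selection takes time $B\cdot\mathrm{poly}(m,d,\beta/\epsilon)$.*

*The family can be built in time $\tilde O(B|P'|)\cdot\mathrm{poly}(m,d,\beta/\epsilon)$.*

These two lemmas yield our data structures.

**Theorem 3.3** (Fast queries). *For all $k,\beta\ge1$ and $\epsilon\in(0,1)$, $(c,r)$-search with $c=(1+\epsilon)k^2$ can be solved with query time $\mathrm{poly}(m,d,\beta/\epsilon)\cdot\log n$. The space and preprocessing time are $n^{\beta^2\mathrm{poly}(\epsilon^{-1}\log m)}\cdot\mathrm{poly}(m,d)$.*

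**Theorem 3.4** (Near-linear space). *Fix $\delta\in(0,1/2)$. For all $k,\beta\ge1$ and $\epsilon\in(0,1)$, $(c,r)$-search can be solved in each of the following ways.*

*(i) With $c=1+\epsilon$, using space and preprocessing time $n^{1+\delta}\mathrm{poly}(m,d,\beta/\epsilon)$. A query makes $O(n^{1-\gamma})$ Chamfer evaluations in expectation, where $\gamma=\delta/\mathrm{poly}(k\beta\epsilon^{-1}\log m)$. It uses $n^\delta\mathrm{poly}(m,d,\beta/\epsilon)$ further time.*

*(ii) If $m\ge\log n$, with $c=\beta(\log m)^{O_\delta(\log(k+1))}$, using space $n^{1+\delta}\mathrm{poly}(m,d)$ and query time $n^\delta\mathrm{poly}(m,d)$.*

For the lower bounds we use a randomized version of the decision tree model studied by Andoni et al. (2008) and Pătraşcu (2011).

**Definition 3.5** (Decision tree). Each internal node stores a string. A rule, which does not depend on the dataset, maps the query and the strings seen so far to the name of a child. Every query reaches a leaf, and each leaf names a document. The *size* is the number of leaves. The *cost* is the largest number of bits needed to record the strings and child names on a root-to-leaf path. The preprocessing and the rule are computationally unrestricted and may share randomness.

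The structure of Theorem 3.3 is such a tree, of cost $\mathrm{poly}(m,d,\beta/\epsilon,\log 2\Delta)\log n$. The lower bounds below hold for large $n$, and their hard instances have $\Delta=1$ and $d=O(m)$. Constants, including $C$, may depend on the parameters declared fixed.

**Theorem 3.6** (The factor $k^2$ is optimal). *Fix an integer $k\ge2$, a factor $1\le c<k^2$ and $\delta\in(0,1)$. Let $\beta=1$.*

*(i) If $m\ge C\log n$, every decision tree for $(c,r)$-search with cost at most $n^{1-\delta}$ has size $2^{\Omega(m)}$.*

*(ii) Under randomized SETH, no data structure for $(c,r)$-search has preprocessing time $\mathrm{poly}(n,m,d)$ and query time $n^{1-\delta}\mathrm{poly}(m,d)$.*

For example, take $m=2^{\sqrt{\log n}}$ and $d=O(m)$. As $c$ falls from above $k^2$ to below it, the size needed for cost $n^{1-\delta}$ jumps from $2^{\mathrm{polylog}\,m}$ to $2^{\Omega(m)}$. The superpolynomial space in Theorem 3.3 is also necessary in this model.

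**Theorem 3.7** (Polynomial size is not enough). *Fix an integer $k\ge2$ and $\delta\in(0,1)$. Let $\beta=1$ and $m\ge\log^2n$. Consider decision trees for $(c,r)$-search with cost at most $n^{1-\delta}$. For every fixed $c$, the size must be $n^{(\log m)^{\Omega(1)}}$. If the size is $n^{O(1)}$, then $c\ge(\log m)^{\Omega(\log k)}$, where the last implied constant does not depend on $k$.*

The last bound has the same form as the approximation in Theorem 3.4(ii). That structure searches many trees, however, so it is not itself covered by the model. Finally, we examine our hypotheses.

**Proposition 3.8** (Role of the hypotheses). *Fix $c\ge1$ and $\delta\in(0,1)$, and consider decision trees of cost at most $n^{1-\delta}$.*

*(i) For $k=1$, $\beta\ge C$ and $m\ge C\beta\log n$, $(c,r)$-search requires size $n^{\Omega(\beta)}$.*

*(ii) Suppose the only promises are that $D(a,q)\le D(q,a)$, that (1) holds with $k=2$ for all $v\in P$, and that $D(p_1,p_2)\le D(p_1,p)+2D(p,p_2)$ on $P$. Then for $m\ge C\log n$, finding a $c$-approximate nearest neighbor requires size $2^{\Omega(m)}$.*

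## 4. Theoretical Analysis

This section proves the two lemmas and Theorems 3.3, 3.4(i) and 3.6. The remaining proofs are in the appendices.

### 4.1. Proof of Lemma 3.1

**Construction.** Let $\tau=\min\{\Delta,2cr\}$ and $s_i=\epsilon\tau2^{-i}$. Let $h\ge0$ be the least integer with $s_h\le\epsilon^2r/(2m)$. Let $W$ be the least multiple of $s_0/\sqrt{d'}$ that is at least $6\tau m^2\sqrt{d'}/\eta$.

We work in the torus $\mathbb T=(\mathbb R/W\mathbb Z)^{d'}$. Map a token $x$ to $\psi(x)=Gx+z\bmod W$, where $G$ has independent $N(0,1/d')$ entries and $z$ is uniform in $\mathbb T$.

For $0\le i\le h$, partition $\mathbb T$ into grid cubes of side $s_i/\sqrt{d'}$. These partitions are nested. A cell $Q$ of level $i$ has diameter at most $s(Q):=s_i$. Let $J$ be the set of all cells. Then $|J|\le2(W\sqrt{d'}/s_h)^{d'}$, which gives the stated bound.

Let $A(Q)$ be the number of tokens of $A$ mapped into $Q$, and define
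$$u(A)_Q=s(Q)\,A(Q).$$

To define $g(p)$, put $t(w)=\min\{\tau,\mathrm{dist}_{\mathbb T}(w,\psi(p))\}$ and $t(Q)=\inf_{w\in Q}t(w)$. Call $Q$ *clear* if $s(Q)\le\epsilon\,t(Q)$. Subcells of a clear cell are clear. Set $g(p)_Q=t(Q)/s(Q)$ if $Q$ is a maximal clear cell, and $g(p)_Q=0$ otherwise.

**Property (a).** A clear cell contains no point of $\psi(p)$, so the supports are disjoint. At level 0 we have $g(p)_Q\le1/\epsilon$. A maximal clear cell $Q$ at any other level has a parent $Q'$ that is not clear. Hence
$$t(Q)\le t(Q')+2s(Q)\le(2/\epsilon+2)\,s(Q)\le 4s(Q)/\epsilon.$$
The sparsity and time bounds are immediate.

**Property (b).** We claim that for any two tokens $x,y$, with probability at least $1-\eta/m^2$,
$$(1-\epsilon)\min\{\tau,\|x-y\|\}\le\min\{\tau,\mathrm{dist}_{\mathbb T}(\psi x,\psi y)\}\le(1+\epsilon)\|x-y\|.\tag{2}$$

Suppose first that $\|x-y\|\le W/4$. The Johnson–Lindenstrauss lemma gives $\|G(x-y)\|\in(1\pm\epsilon)\|x-y\|$ with the required probability. This norm is then at most $W/2$, so it equals the torus distance.

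Suppose instead that $\|x-y\|>W/4\ge\tau$. The upper bound in (2) is trivial. The first coordinate of $G(x-y)$ is Gaussian with standard deviation at least $W/(4\sqrt{d'})$. A unimodal density, reduced modulo $W$, is at most its maximum plus $1/W$, which here is at most $3\sqrt{d'}/W$. So this coordinate is within $\tau$ of $W\mathbb Z$ with probability at most $6\tau\sqrt{d'}/W\le\eta/m^2$. This proves the claim.

By the choice of $\tau$, we have $\sum_{x\in q}\min\{\tau,\mathrm{dist}(x,p)\}\ge\min\{D(q,p),2cr\}$. A union bound over $q\times p$ now shows that, with probability at least $1-\eta$,
$$(1-\epsilon)\min\{D(q,p),2cr\}\le\sum_{x\in q}t(\psi x)\le(1+\epsilon)D(q,p).$$

If $\psi x$ lies in a maximal clear cell $Q$, then $x$ contributes $t(Q)$ to $\langle u(q),g(p)\rangle$, and $t(Q)\le t(\psi x)\le(1+\epsilon)t(Q)$. Otherwise $x$ contributes nothing. In that case its cell at level $h$ is not clear, so $t(\psi x)\le s_h/\epsilon+s_h\le\epsilon r/m$. Summing over $x$ gives (b).

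**Property (c).** Let $\pi$ be an optimal $k$-assignment from $A$ to $B$. For each cell $Q$, the column constraints give
$$(A(Q)-kB(Q))_+\le\sum_{x:\,\psi x\in Q}\Big(1-\sum_{y:\,\psi y\in Q}\pi_{xy}\Big).$$
Summed over one level, the right side equals the unassigned mass plus the mass of the pairs separated at that level.

Because of the uniform shift, level $i$ separates $x$ and $y$ with probability at most
$$\mathbb E\|G(x-y)\|_1\cdot\sqrt{d'}/s_i\le d'\|x-y\|/s_i.$$
Multiply by $s_i$, sum over the levels, and use $\sum_is_i\le2\epsilon\tau\le\Delta$. We obtain
$$\mathbb E\|(u(A)-ku(B))_+\|_1\le(h+1)d'\,D_k(A,B).$$
Apply this in both directions and use Markov's inequality. □

### 4.2. Proof of Lemma 3.2

Draw $u,g$ from Lemma 3.1 with $\eta=1/100$, and put $R'=R/\eta$. Since $c\le3m^2$, we have $R'/r=\beta\,\mathrm{poly}(\epsilon^{-1}\log m)$.

Let $M_j$ be the smallest median of $u(p)_j$ for $p\sim\mu$. If $M_j>0$, then $u(p)_j>0$ with probability above $1/2$. So $M$ has at most $2m(h+1)$ nonzero entries.

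The query computes $\bar u$ by clipping each $u(q)_j$ to the interval $[M_j/k,\,kM_j]$, and sets $e=u(q)-\bar u$. There are two cases.

**Case 1: $\|e\|_1>R'$.** This case is the same in both settings. The query samples $j$ with probability $|e_j|/\|e\|_1$. It selects $S=\{p:u(p)_j>M_j\}$ if $e_j>0$, and $S=\{p:u(p)_j<M_j\}$ if $e_j<0$. Either way, $\mu(S)\le1/2$. There are $2|J|$ such sets.

Suppose that a match $a$ is not in $S$.

- If $e_j>0$, then $u(a)_j\le M_j$, so $|e_j|=u(q)_j-kM_j\le u(q)_j-ku(a)_j$.
- If $e_j<0$, then $u(a)_j\ge M_j$, so $|e_j|\le k|e_j|=M_j-ku(q)_j\le u(a)_j-ku(q)_j$.

When the event in (c) holds, the indices that lose $a$ therefore have total weight $\sum|e_j|\le R$. One of them is sampled with probability at most $R/R'=\eta$.

**Case 2: $\|e\|_1\le R'$.** Let $\hat e$ be the average of $N_1=\lceil(4R'/(\epsilon^2r))^2/\eta\rceil$ independent random vectors. Each equals $R'\,\mathrm{sign}(e_j)$ times the $j$th unit vector with probability $|e_j|/R'$, and is zero with the remaining probability.

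Each of these vectors has mean $e$, and its inner product with $g(p)$ is at most $4R'/\epsilon$ in absolute value. By Chebyshev's inequality, for each $p$, with probability at least $1-\eta$,
$$|\langle\hat e-e,g(p)\rangle|\le\epsilon r.\tag{3}$$
The vector $\hat e$ takes at most $(2|J|+1)^{N_1}$ values, and the preprocessing enumerates them. We will also use $(1-2\epsilon)(1+12\epsilon)\ge1+7\epsilon$.

*Setting (i).* The query selects
$$S=\{p:\ \langle M/k+\hat e,\,g(p)\rangle\le(1+2\epsilon)r\}.$$
This set depends on the query only through $\hat e$, which gives the bound on $B$. The key inequality is that, coordinatewise,
$$u(q)/k^2\ \le\ M/k+e\ \le\ u(q).\tag{4}$$
To check it, fix a coordinate $j$.

- If $u(q)_j<M_j/k$, the middle term equals $u(q)_j$.
- If $M_j/k\le u(q)_j\le kM_j$, it equals $M_j/k$.
- If $u(q)_j>kM_j$, it equals $M_j/k+e_j$, while $u(q)_j=kM_j+e_j$ with $e_j>0$.

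Suppose (b) and (3) hold for a document $p$. If $p$ is a match, the upper bound in (4) puts it in $S$. If $p$ is far, then $\langle u(q),g(p)\rangle>(1+6\epsilon)k^2r$, and the lower bound in (4) keeps it out of $S$.

*Setting (ii).* To avoid losing $k^2$, the documents also sample. Let $U=k(2r+4R'/\epsilon)$, and call $p$ *admissible* if $\langle M,g(p)\rangle\le U$. A match $a$ that satisfies (b) is admissible, because
$$\langle M,g(a)\rangle\le k\langle\bar u,g(a)\rangle\le k\big(\langle u(q),g(a)\rangle+4\|e\|_1/\epsilon\big)\le U.$$

During preprocessing, each admissible $p$ draws a *signature* of $N_2=\lceil(kU/(\epsilon r))^2/\eta\rceil$ independent symbols. A symbol equals $j$ with probability $M_jg(p)_j/U$, and is blank otherwise.

The query assigns the value $U\bar u_j/M_j\in[0,kU]$ to symbol $j$, and the value $0$ to a blank. Let $Y_p$ be the average value over the signature of $p$. Then $\mathbb EY_p=\langle\bar u,g(p)\rangle$. By Chebyshev's inequality, with probability at least $1-\eta$,
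$$|Y_p-\langle\bar u,g(p)\rangle|\le\epsilon r.\tag{5}$$

Let $V_p$ be $\langle\hat e,g(p)\rangle$ rounded down to a multiple of $\epsilon r$. For each possible $\hat e$, partition the admissible documents into classes by signature and by $V_p$, and add the classes to the family. There are $(|J|+1)^{N_2}\cdot O(R'/(\epsilon^2r))$ classes for each $\hat e$, which gives the bound on $B$.

The value $Y_p+V_p$ is constant on each class. Among the classes for its own $\hat e$, the query selects those with $Y_p+V_p\le(1+3\epsilon)r$. Under (3) and (5),
$$\langle u(q),g(p)\rangle-3\epsilon r\le Y_p+V_p\le\langle u(q),g(p)\rangle+2\epsilon r.$$
If (b) also holds, a match is selected. A far document is not, since it has $\langle u(q),g(p)\rangle>(1+6\epsilon)r$.

**Combining the cases.** The case is determined by $u$ and $g$, and all the sampling bounds hold conditionally on them. A match is lost only if (b) fails, (c) fails, or one of at most two sampling steps fails. This has probability at most $4\eta$.

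Case 1 selects mass at most $1/2$. A given far document is selected in Case 2 with probability at most $3\eta$. So the expected far mass is at most $0.53$, whether or not a match exists.

The time bounds follow from (a) and the sparsity of $M$, $e$ and $\hat e$. □

### 4.3. Proof of Theorem 3.3

We combine Lemma 3.2(i), applied with $\epsilon/12$, with multiplicative weights (Littlestone & Warmuth, 1994).

Build a tree of depth $T=\lceil\log_{10/9}(10n)\rceil$. Each node has weights $w:P\to\mathbb R_{>0}$, with $w\equiv1$ at the root. Let $\mu$ be proportional to $w$. The node stores 50 independent samples from $\mu$ and the selection rule of a filter for $\mu$. The maps $u,g$ are drawn afresh for each level. The node has one child for each set $S$ of its filter, and in that child the weights outside $S$ are halved.

The query follows its selections down the tree, and returns the best sampled document on its path.

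Let $a$ be an $r$-match. Call a node *rich* if the documents that are not far have $\mu$-mass at least $1/10$. Consider the potential $Z=\sum_pw(p)/w(a)$. It equals $n$ at the root and is always at least 1. One step multiplies it by
$$\frac{1+\mu(S)}2\,\big(1+\mathbf 1[a\notin S]\big)\ \le\ \frac{1+\mu(S)}2+\mathbf 1[a\notin S].$$

At a node that is not rich, $\mathbb E\mu(S)\le0.63$, so the expected factor is at most $0.815+0.04<0.9$. Hence the path avoids rich nodes with probability at most $0.9^Tn\le0.1$. The samples are independent of the path. At the first rich node they are all far with probability at most $0.9^{50}<0.01$.

The tree has $O(B^T)=n^{O(\log B)}$ nodes, and a query visits $O(\log n)$ of them. This gives the stated bounds.

To view the structure as a decision tree, take $G$ and $z$ from the shared randomness. Store the sparse vector $M$ and the sampled documents in each node. Each entry of $M$ is determined by an integer count. One last step chooses among the $O(\log n)$ samples on the path. □

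### 4.4. Proof of Theorem 3.4(i)

Apply Lemma 3.2(ii) with $\epsilon/12$, and let $T=\lfloor\delta\ln n/(2\ln(2B))\rfloor$. Build a tree of depth $T$ whose root holds $P$. An internal node holding $P'$ stores 50 uniform samples from $P'$ and an independent filter for the uniform distribution on $P'$. Its children hold the nonempty sets of the filter.

At an internal node, the query first evaluates the samples. If one of them is not far, the query reports it and does not descend. Otherwise it visits all the children it selects. At a leaf it evaluates every document.

If at least a tenth of $P'$ is not far, the query descends with probability below $0.01$, and the selected children are disjoint. Otherwise, the selected children have expected total size at most $0.63|P'|$. So for every query, the expected number of documents evaluated at leaves is at most $0.63^Tn$.

At a node containing a match, the query either succeeds at once, or visits a child containing the match with probability at least $0.96$. One tree therefore succeeds with probability at least $0.96^T$. We use $\lceil3\cdot0.96^{-T}\rceil$ independent trees, so the success probability is at least $1-e^{-3}$.

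Together the trees have $O((2B)^T)=O(n^{\delta/2})$ nodes, each holding at most $n$ identifiers. This bounds the space, the preprocessing time and the work at internal nodes. The expected number of evaluations at leaves is $O((2/3)^Tn)=O(n^{1-\gamma})$, with $\gamma=\Omega(\delta/\log B)$. □

### 4.5. Proof of Theorem 3.6

All our decision tree bounds use one lemma. Consider a joint distribution of a document $a$ and a query $q$. Let $\nu$ be the law of $q$. For a set $F$ of queries, let $f_F(a)=\Pr[q\in F\mid a]$.

The *planted instance* consists of $n$ independent documents $a_1,\dots,a_n$, a uniform index $i^*$, and a query drawn conditionally on $a_{i^*}$.

**Lemma 4.1** (Planting lemma). *Fix $\delta\in(0,1)$. Suppose that $\mathbb Ef_F^2\le100\,n^{\delta/2}\nu(F)^2$ whenever $\nu(F)\ge1/(10K)$. Then a decision tree of size at most $K$ and cost at most $n^{1-\delta}$ outputs $i^*$ with probability at most $1/5+o(1)$.*

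*Proof.* Fix the shared randomness. The set of queries that reach a leaf is determined by the record of its path. It therefore belongs to a family of at most $2^{n^{1-\delta}+1}$ sets that does not depend on the dataset. Call a set $F$ in this family *heavy* if $\nu(F)\ge1/(10K)$.

For independent $Y_j\ge0$, the bound $\mathbb Ee^{-tY}\le\exp(-t\,\mathbb EY+t^2\,\mathbb EY^2/2)$ gives
$$\Pr\Big[\sum_j Y_j\le\sum_j\mathbb EY_j-s\Big]\le\exp\Big(-\frac{s^2}{2\sum_j\mathbb EY_j^2}\Big).$$
Since $\mathbb Ef_F=\nu(F)$, for each heavy $F$ and each index $i$ we have
$$\sum_{j\ne i}f_F(a_j)\ge0.9(n-1)\nu(F),\tag{6}$$
except with probability $\exp(-\Omega(n^{1-\delta/2}))$. By a union bound, (6) holds for all such $F$ and $i$ with probability $1-o(1)$.

Fix such a dataset and its tree. Consider a leaf with query set $F$ and label $i$. The query reaches it with $i^*\ne i$ with probability $\frac1n\sum_{j\ne i}f_F(a_j)$. The heavy leaves have total $\nu$-measure at least $0.9$. By (6), the tree errs with probability at least $0.81(n-1)/n$. □

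**The marked-token distribution.** Fix an integer $b\ge4$ and let $\ell=\lceil6b\ln n\rceil$. Take $\ell Nb$ tokens at mutual distance 1. Arrange them in $\ell$ rows, each made of $N$ blocks of $b$ tokens.

The query *marks* one uniform token in each block. The document has one *hole* in each row, chosen uniformly among the marked tokens of that row. Given integers $w,w_0,w_1$:

- the document contains $w$ copies of each token that is not a hole;
- the query contains $w_0$ copies of each marked token and $w_1$ copies of each unmarked token.

For a document independent of the query, the number of marked holes is $\mathrm{Bin}(\ell,1/b)$. It exceeds $2\ell/b$ with probability at most $e^{-\ell/(3b)}\le n^{-2}$. So with probability $1-o(1)$,
$$D(q,a_i)\ge(1-2/b)\,w_1\ell\qquad\text{for all }i\ne i^*.\tag{7}$$

We now check the hypothesis of Lemma 4.1. Given $a$, the query has density $b^\ell\,\mathbf 1[\text{all holes of $a$ are marked}]$ with respect to $\nu$. Let $q,q'\sim\nu$ be independent, and let $Z_i$ count the blocks of row $i$ in which their marks agree. Averaging over the holes, which are uniform in their rows, gives
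$$\mathbb Ef_F^2=\mathbb E\Big[\mathbf 1_F(q)\,\mathbf 1_F(q')\prod_{i=1}^\ell\frac{bZ_i}N\Big].$$

Put $\sigma=\delta/(12b)$ and $Z=\sum_iZ_i\sim\mathrm{Bin}(N\ell,1/b)$. If $Z\le(1+\sigma)N\ell/b$, the AM–GM inequality bounds the product by $(1+\sigma)^\ell\le2n^{\delta/2}$. The product is always at most $b^\ell$. By the Chernoff bound,
$$\mathbb Ef_F^2\le2n^{\delta/2}\nu(F)^2+b^\ell e^{-\sigma^2N\ell/(3b)}.$$
For $N\ge N_0:=6b\ln b/\sigma^2$, the last term is at most $e^{-\sigma^2N\ell/(6b)}$. So Lemma 4.1 applies with $10K=e^{\sigma^2N\ell/(12b)}$. We have shown:

> $(\ast)$ If $N\ge N_0$, a tree of cost at most $n^{1-\delta}$ that finds $i^*$ with probability $2/3-o(1)$ has size $2^{\Omega(N\ell)}$.

**Part (i).** Take $(w,w_0,w_1)=(k,1,k^2)$, and choose $b$ so that $(1-2/b)k^2>c$. Let $N=\lfloor m/(k^2b\ell)\rfloor$, which is at least $N_0$ when $m\ge C\log n$.

Let $a$ be the planted document. Outside the holes, the multiplicities in $q$ and $a$ differ by a factor $k$, so these tokens can be assigned in both directions at no cost. Each hole holds one query token. Thus $D(q,a)=D_k(q,a)=\ell$ and $D_k(a,q)=0$, and $a$ is an $\ell$-match with $\beta=1$.

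By (7), all other documents are far for $r=\ell$. Now $(\ast)$ gives size $2^{\Omega(m)}$.

**Part (ii).** We use Theorem 1.3 of Abboud et al. (2017). It concerns two collections $\mathcal A,\mathcal B$, each of $n'$ subsets of a universe of size $(n')^{o(1)}$, where all members of $\mathcal B$ have the same size $\ell$. Under SETH, for every $\zeta>0$, no algorithm running in time $O((n')^{2-\zeta})$ distinguishes these two cases:

- some member of $\mathcal B$ is contained in some member of $\mathcal A$;
- every member of $\mathcal B$ meets every member of $\mathcal A$ in $o(\ell)$ elements.

Use the multiplicities of part (i), with members of $\mathcal B$ as sets of holes and members of $\mathcal A$ as sets of marks. In the first case, some query has an $\ell$-match. In the second, all distances are at least $(k^2-o(1))\ell>c\ell$.

Suppose the data structure exists. Split the documents into groups of size $(n')^\xi$, where the constant $\xi>0$ is small enough that preprocessing all groups takes time $O((n')^{3/2})$. Run every query on every group, stopping any run that exceeds the time bound, and evaluate the answers. This distinguishes the two cases in time $O((n')^{3/2})+(n')^{2-\xi\delta+o(1)}$, a contradiction. □

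## 5. Conclusion

When a query and its nearest neighbor have bounded asymmetry and congestion, sublinear Chamfer search needs no assumption on the dimension of the dataset. In the decision tree model, the two parameters play different roles. Asymmetry affects the exponent of the space, while congestion $k$ sets the approximation threshold at $k^2$.

Our results are theoretical. The structures read the tokens instead of treating $D$ as a black box, and their exponents are too large for direct use. Two directions remain open:

- **Sharper exponents.** Theorems 3.3 and 3.7 leave a gap in the power of $\log m$. We also do not know the best value of $\gamma$ in Theorem 3.4(i).
- **Measuring congestion.** Published measurements of $k$ concern the relaxed triangle inequality. It would be useful to measure $D_k$ between real queries and their nearest neighbors.

## A. Proof of Theorem 3.4(ii)

We use the following result of Indyk (2001, Theorem 1). For $\zeta\in(0,1/2)$, fixed-radius near neighbor search on $n$ points of $\ell_\infty^{N}$ can be solved with approximation $O(\zeta^{-1}\log\log N)$, space $O(Nn^{1+\zeta})$ and query time $O(N\log n)$.

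Replacing $r$ by $\beta r$, we may assume $\beta=1$. Let $c=(k+1)^{C_0\log\log m}$, for a large constant $C_0=C_0(\delta)$. Apply Lemma 3.1 with $\epsilon=1/10$ and $\eta=\delta/20$, and put $R'=R/\eta$.

For each $j\in J$, independently draw an exponential variable $E_j$ of mean 1 and a uniform bucket $b(j)\in[H]$, where $H=\lceil m(h+1)/\eta\rceil$. These values are stored only for indices that occur in some $u(p)$ with $p\in P$. The query draws any others that it needs. Define $\Phi(A)\in\mathbb R^H$ by
$$\Phi(A)_i=\max_{j:\,b(j)=i}\ \ln\Big(1+\frac{u(A)_j}{R'E_j}\Big),$$
where an empty maximum is 0.

**A match stays close.** Let $x_j=(u(q)_j-ku(a)_j)_++(u(a)_j-ku(q)_j)_+$. Given the event in (c), some $j$ has $x_j>R'E_j$ with probability at most $\sum_jx_j/R'\le\eta$. If there is no such $j$, then for all $j$,
$$1+\frac{u(q)_j}{R'E_j}\le2+k\frac{u(a)_j}{R'E_j}\le(k+1)\Big(1+\frac{u(a)_j}{R'E_j}\Big).$$
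The same holds with $q$ and $a$ exchanged. So $\|\Phi(q)-\Phi(a)\|_\infty\le\ln(k+1)$ with probability at least $1-2\eta$.

**A far document stays far.** Let $p$ be far, and suppose the event in (b) holds. Then $\langle u(q),g(p)\rangle\ge cr/2$. By (a), the entries $u(q)_j$ with $u(p)_j=0$ sum to at least $cr/80$.

Let $\Gamma=cr/(80R'\ln(1/\eta))$. All of these entries satisfy $u(q)_j\le\Gamma R'E_j$ with probability at most $\exp(-cr/(80\Gamma R'))=\eta$. Otherwise, fix an index that violates the inequality. Its bucket contains an index from the support of $u(p)$ with probability at most $\eta$. So $\|\Phi(q)-\Phi(p)\|_\infty>\ln\Gamma$ with probability at least $1-3\eta$.

**The data structure.** Concatenate $s=\lceil\log n\rceil+1$ independent copies of $\Phi$. The match is close in all copies with probability at least $(1-2\eta)^s=\Omega(n^{-\delta/2})$.

Conditioned on this event, the copies remain independent. Each fails to separate a given far document with probability at most $3\eta/(1-2\eta)\le1/2$. So with conditional probability at least $1/2$, all far documents are at distance more than $\ln\Gamma$ from the query.

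Build Indyk's structure with $\zeta=\delta/2$ and radius $\ln(k+1)$. Its approximation is $C_1=O_\delta(\log\log(Hs))$. On the event above, it returns a document that is not far, provided that $\Gamma\ge(k+1)^{C_1}$.

Since $k\le m$ and $\log n\le m$, we have
$$h=O(C_0\log^2m),\qquad C_1=O_\delta(\log\log(C_0m)),\qquad \Gamma=\Omega_\delta\big(c/(C_0\log^3m)\big).$$
Also $(k+1)^{\log\log m}\ge\log m$. So the condition holds once $C_0$ is large enough in terms of $\delta$.

Use $O(n^{\delta/2})$ independent structures and return the best answer. □

## B. Proof of Theorem 3.7

The hard distribution lets multiplicities range over many powers of $k$, with the small multiplicities very rare.

Let $\rho\ge2$, let $L\ge4$ be even, and put $\theta=1/(200\rho^2)$. On the path $0,1,\dots,L$, choose the edge $\{i,i+1\}$ with probability $\lambda_i$, where
$$\lambda_i=\theta^{\rho^{i-1}}\quad(1\le i<L),\qquad\lambda_0=1-\sum_{i\ge1}\lambda_i.$$
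For a function $f$ of the odd endpoint, let $Tf$ be its conditional expectation given the even endpoint.

**Lemma B.1** (Hypercontractivity). *Let $\omega=1+2/\rho$. Then $\|Tf\|_2\le\|f\|_\omega$ for all $f$.*

*Proof.* We may assume $f\ge0$ and $\mathbb Ef=1$. For odd $i$, write $y_i=f(i)-1$, and let $\nu_i=\lambda_{i-1}+\lambda_i$ be the probability of $i$. Then $\sum_i\nu_iy_i=0$ and $\nu_1\ge1/2$. For odd $i\ge3$ we have $\nu_i^{1/\rho}\le2\lambda_{i-2}$, so $\sum_{i\ge3}\nu_i^{1/\rho}\le4\theta$.

Let $V=\sum_{i\ge3}\nu_i^{2-1/\rho}y_i^2$. By Cauchy–Schwarz,
$$y_1^2\le4\Big(\sum_{i\ge3}\nu_i|y_i|\Big)^2\le16\theta V\le V.$$

Setting $\lambda_{-1}=\lambda_L=0$, we have
$$\|Tf\|_2^2-1=\sum_{j\text{ even}}\frac{(\lambda_{j-1}y_{j-1}+\lambda_jy_{j+1})^2}{\lambda_{j-1}+\lambda_j}.$$
The term for $j=0$ is $\lambda_0y_1^2$. Each other term is at most $2\lambda_{j-1}y_{j-1}^2+2(\lambda_j^2/\lambda_{j-1})y_{j+1}^2$.

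In the resulting sum, the coefficient of $y_1^2$ is at most 2. For odd $i\ge3$, the coefficient of $y_i^2$ is $2\lambda_{i-1}^\rho+2\lambda_{i-1}^{2-1/\rho}\le4\nu_i^{2-1/\rho}$. Since $2-2/\rho\ge2/\omega$, it follows that
$$\|Tf\|_2^2-1\le6V\le24\theta\sum_{i\ge3}\nu_i^{2/\omega}y_i^2.\tag{8}$$

Let $\phi(y)=(1+y)^\omega-1-\omega y$. Since $1<\omega\le2$, Taylor's theorem gives, for $y\ge-1$,
$$\phi(y)\ge\frac{\omega-1}2\,y^2(1+|y|)^{\omega-2}\ge\frac{\min\{y^2,|y|^\omega\}}{2\rho}.$$
Put $\chi_i=\nu_i\phi(y_i)\ge0$ and $\chi=\sum_i\chi_i=\mathbb Ef^\omega-1$. If $|y_i|\le1$, then $\nu_i^{2/\omega}y_i^2\le2\rho\chi_i$. Otherwise, $\nu_i^{2/\omega}y_i^2\le(2\rho\chi_i)^{2/\omega}$.

Substituting in (8), and using $1\le2/\omega\le2$, we get
$$\|Tf\|_2^2-1\le96\theta\rho^2(\chi+\chi^{2/\omega})\le\max\{\chi,\chi^{2/\omega}\}\le(1+\chi)^{2/\omega}-1=\|f\|_\omega^2-1.\qquad\square$$

**The instance.** Take $N=\lceil32\ln n/\lambda_{L-1}\rceil$ tokens at mutual distance 1. For each token, independently choose an edge. Give its even endpoint to the document and its odd endpoint to the query. An endpoint $i<L$ means $k^{L-1-i}$ copies of the token. The endpoint $L$ means no copies, and we call it a hole.

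For the planted pair, multiplicities outside the holes differ by a factor $k$, and each hole holds one query token. So $D_k(a,q)=0$, and both $D(q,a)$ and $D_k(q,a)$ equal the number of holes. With probability $1-o(1)$, this number is at most $r:=2N\lambda_{L-1}$.

For any other document, count the holes at which the query has endpoint 1. This count is binomial with mean at least $N\lambda_{L-1}/2\ge16\ln n$. It is therefore at least $r/8$, except with probability $n^{-2}$. Each such hole costs $k^{L-2}$. Hence for $c<k^{L-2}/8$, with probability $1-o(1)$, the planted document is the only valid answer.

**The size bound.** Since $\omega\le2$, Lemma B.1 extends to the product distribution by the standard tensorization through Minkowski's inequality (O'Donnell, 2014, Chapters 9–10). Applied to the indicator of a set $F$ of queries, it gives
$$\mathbb Ef_F^2\le\nu(F)^{2/\omega}\le\nu(F)^{2-4/\rho}.$$
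So Lemma 4.1 applies with $K=n^{\delta\rho/8}$. Any tree with $c<k^{L-2}/8$ and cost at most $n^{1-\delta}$ must be larger than this.

**Choice of parameters.** Since $\log(1/\theta)\le3\rho^2$, all sets have at most $Nk^L\le33\ln n\cdot k^L2^{3\rho^L}$ tokens. Suppose that $\rho^L\le(\log m)/10$ and $m\ge\log^2n$. Then this number is at most $33m^{0.8}(\log m)^{\log k}$, which is at most $m$ for large $n$.

For fixed $c$, choose a constant $L$ with $k^{L-2}>8c$, and let $\rho=((\log m)/10)^{1/L}$. The size is then $n^{(\log m)^{\Omega(1)}}$.

For size at most $n^{C'}$, choose $\rho=\max\{2,8C'/\delta\}$, and let $L$ be the largest even integer with $\rho^L\le(\log m)/10$. Then $L=\Theta(\log\log m)$, and $c\ge k^{L-2}/8=(\log m)^{\Omega(\log k)}$. □

## C. Proof of Proposition 3.8

Both parts use the marked-token distribution of Section 4.5 with $b=4$.

**Part (i).** Take $(w,w_0,w_1)=(1,0,1)$, $N=\lfloor\beta/(8c)\rfloor$ and $r=\lfloor\ell/(4c)\rfloor$. Add to every query $r$ copies of one new token, at distance 1 from all the others. The sets have $O(\beta\log n)$ tokens.

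The planted document has $D(q,a)=D_1(q,a)=r$ and $D_1(a,q)\le N\ell\le\beta r$, so it is an $r$-match. By (7), all other documents are at distance at least $\ell/2>cr$. Then $(\ast)$ gives size $2^{\Omega(N\ell)}=n^{\Omega(\beta)}$.

**Part (ii).** Take $w=w_1=\lceil2c\rceil+1$, $w_0=1$ and $N=\lfloor m/(4w\ell)\rfloor$. The planted document has $D(q,a)=\ell$ and $D(a,q)=0$. By (7), it is the only $c$-approximate nearest neighbor.

Two independent documents share at least $\ell/2$ holes with probability at most $2^\ell(4N)^{-\ell/2}=o(n^{-2})$. So with probability $1-o(1)$, every distance between distinct documents lies in $[w\ell/2,\,w\ell]$. So does every $D(q,v)$ with $v\ne a$.

In each promised inequality, the left side is at most $w\ell$. The doubled term on the right is at least $w\ell$, unless $p=p_2$ or $v=a$, and in those cases the inequality is trivial. All the promises therefore hold, and $(\ast)$ gives size $2^{\Omega(m)}$. □
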